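# CERTIFYING FEW-STEP IMPORTANCE WEIGHTS AT EVERY BUDGET: A THRESHOLD-FREE, REFERENCE-FREE ERROR BAR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A flow sampler run for $K$ solver steps returns a log importance weight that differs from its continuous-flow limit. A recent certificate bounds this gap using three short solves, but its guarantee holds only below a step-size threshold that cannot be observed. We remove the threshold. Our certificate keeps the extrapolation and takes its safety margin from moments of residuals measured on short solves cut at a random time. For any prescribed $\alpha$, it covers the error with probability at least $1-\alpha$ over the source draw, at every budget. This guarantee needs no error expansion, Lipschitz constant or reference solve. For smooth fields and step size $h=1/K$, the relative overshoot falls from order $h$ to $O(h^2)$. With overshoot $O(h^{2-\varepsilon})$, the failure probability is at most $\exp(-K^{\theta})$ for some $\theta>0$, whereas the earlier certificate can fail with probability of order $h$. The moments are estimated on a one-off pilot, for which we prove consistency and, under a tail condition, finite-sample validity. We also show that solves on finitely many fixed time grids cannot give such coverage, however many draws are used.

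## 1 INTRODUCTION

When a continuous flow is the proposal of an importance sampler, the solver computes both the sample and its weight. With few steps, the computed log weight $g_K$ may be far from the log weight $g_\infty$ of the flow itself. The user would like to bound $E_K=|g_K-g_\infty|$ without paying for a long solve.

Anonymous (2026) gives such a bound. For a fixed draw and a solver of order $p$, that paper assumes
$$g_K=g_\infty+ah^p+bh^{p+1}+\mathrm{rem}(h),\qquad |\mathrm{rem}(h)|\le Mh^{p+2},\qquad b\ne0. \tag{1}$$
Solves at $K,2K,4K$ give estimates $\hat A,\hat B$ of the two leading error terms, and the certificate is $C_{\rm sc}=|\hat A+\hat B|+|\hat B|$. Its Theorem 2, which we call the *threshold theorem*, shows that $C_{\rm sc}\ge E_K$ when $h\le h^\star$, where $h^\star$ is an explicit multiple of $|b|/M$. It also shows that $C_{\rm sc}/E_K\to1$ if $a\neq0$.

As that paper stresses, the solves do not identify $h^\star$. The user therefore cannot tell whether the theorem applies at the budget in use. Moreover, $h^\star$ degenerates near the zeros of $b$, so in general no budget works for all draws.

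We replace the unknown $M$ by expectations of computable quantities. The error left after extrapolation is the integral of a computable residual along the exact trajectory. That trajectory is unavailable, but a second computable residual controls how its law differs from the law of the numerical one. Together the two residuals bound the error in probability.

We make three contributions:

- **Soundness without a threshold.** The certificate has coverage $1-\alpha$ at every budget, assuming only twice differentiable steps and existence of the flow (Theorem 2(i)). The same result gives coverage under the importance-weighted law.
- **A tighter and more reliable bound.** With three solves, the margin is one order smaller than $|\hat B|$. The failure probability can be made stretched-exponentially small at an arbitrarily small loss in the exponent (Theorem 2(iii), (iv)).
- **Lower bounds.** The certificate $C_{\rm sc}$ can fail with probability at least $h/70$ at all large budgets (Proposition 4). No procedure confined to finitely many fixed time grids can guarantee coverage at a given budget (Proposition 5).

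## 2 RELATED WORK

**Error bars for solvers.** The closest result is the threshold theorem, whose error object and extrapolant we adopt. Richardson extrapolation is classical (Hairer et al., 1993), and Oates et al. (2024) give it a Gaussian-process error model. Residual-based bounds for ODEs involve stability factors that must themselves be bounded or approximated (Estep, 1995). Conformal error bars have a coverage guarantee of the kind we seek, but are calibrated against reference solutions (Stent & Boullé, 2026).

**Residuals of generative flows.** Our first residual is a scalar version of the Eulerian residual used to train flow maps (Boffi et al., 2024). It is also a Bellman residual. Transferring an average from one law to another usually requires an assumed density-ratio bound, as in Munos (2007) and in the likelihood bounds of OuYang et al. (2026). Our second residual is that of the continuity equation. Defects of this kind are known to control marginal laws (Huang et al., 2024; Albergo & Vanden-Eijnden, 2024; Obzherin & Khrulkov, 2026). We use it in place of the density-ratio assumption, to control an error coupled through the source draw.

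**Borrowed techniques.** Bounding a transported density through the Gaussian divergence goes back to Cruzeiro (1983); see also Ambrosio & Figalli (2009) and the $L^r$ argument of Tzvetkov (2015). Excluding blow-up by an averaged estimate is in the spirit of Berndl et al. (1995). Our expansion lemma adapts the corrector method of Talay & Tubaro (1990). To our knowledge, the resulting certificate and its guarantees are new.

## 3 PRELIMINARIES

**The flow and its log weight.** Time runs from the source at $t=0$ to the sample at $t=1$. Let $\gamma$ be the standard Gaussian density on $\mathbb R^d$ and $\ell$ the unnormalized log target density. The flow solves $\dot X_t=f(t,X_t)$ with $X_0=z$, and its log weight is
$$g_\infty(z)=\ell(X_1)+\int_0^1\operatorname{div}f(t,X_t)\,dt-\log\gamma(z).$$

**The solver.** A step of length $\eta$ is $x\mapsto x+\eta\,\phi(t,x,\eta)$, defined for $0\le t\le t+\eta\le1$, with $\phi(t,x,0)=f(t,x)$. This includes explicit Runge–Kutta methods with nodes in $[0,1]$ and average-velocity maps. Write $T^n_{t\to t'}$ for $n$ equal steps from $t$ to $t'$, and $J_k$ for the Jacobians of these steps. With $h=1/K$,
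$$g_K(z)=\ell(T^K_{0\to1}z)+\sum_k\log|\det J_k|-\log\gamma(z).$$

Soundness uses only the first of the following two assumptions.

**Assumption 1 (differentiability).** The function $\phi$ is $C^2$, $\ell$ is $C^1$, and $X_t(z)$ exists on $[0,1]$ for every $z$.

**Assumption 2 (smooth fields).** The functions $\phi$ and $\ell$ are $C^\infty$. They and each of their derivatives grow at most polynomially in $x$, uniformly in $(t,\eta)$. We have $\|\nabla_x\phi\|\le L$ for some $L\ge1$. The method has order $p\ge1$: one step and the exact flow have the same Taylor polynomial of degree $p$ in $\eta$.

Explicit Runge–Kutta steps for multilayer perceptrons with tanh, SiLU or GELU activations satisfy the conditions on $\phi$.

## 4 A THRESHOLD-FREE LOG-WEIGHT CERTIFICATE

### 4.1 Problem: bounding the error that extrapolation leaves behind

We first let the solves start from any time and state. Define
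$$V_n(t,x)=\ell(T^n_{t\to1}x)+\sum_k\operatorname{lg}(\det J_k).$$
Here $\operatorname{lg}$ is any fixed smooth function on $\mathbb R$ that equals $\log|y|$ for $|y|\ge2^{-d}$. It keeps $V_n$ continuously differentiable when a step is singular.

Fix a *ladder* of distinct positive rationals $s_0=1,s_1,\dots,s_m$, with $m\ge1$. A *budget* is any $K$ for which all $s_jK$ are integers. The Richardson weights are determined by
$$\sum_jw_j=1,\qquad \sum_jw_js_j^{-i}=0\quad(p\le i<p+m). \tag{2}$$
Set
$$V=\sum_jw_jV_{s_jK},\qquad \hat g(z)=V(0,z)-\log\gamma(z).$$
For the ladder $(1,2,4)$, every $K\ge1$ is a budget. In that case $g_K-\hat g=\hat A+\hat B$ whenever all $|\det J_k|\ge2^{-d}$.

Since $V(1,\cdot)=\ell$, the chain rule gives
$$g_\infty(z)-\hat g(z)=\int_0^1\mathcal R(t,X_t(z))\,dt,\qquad \mathcal R:=\partial_tV+f\cdot\nabla V+\operatorname{div}f. \tag{3}$$
We can evaluate $\mathcal R$ at any point, but we do not know $X_t(z)$.

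### 4.2 A solve cut at a random time exposes two residuals

A *probe map* is a $C^2$ map $(t,z)\mapsto Y_t(z)\in\mathbb R^d$ with $Y_0(z)=z$. It need not be invertible. The default is the *solver probe* $Y_t=T^K_{0\to t}$.

Let $\mu$ be the law under which coverage is wanted. We assume it has a positive $C^1$ density, also written $\mu$. Define
$$\beta=(DY_t)^{-1}\big(f(t,Y_t)-\partial_tY_t\big),\qquad \sigma=\operatorname{div}\beta+\beta\cdot\nabla\log\mu,\qquad \rho=\mathcal R(t,Y_t). \tag{4}$$
These are functions of $(t,z)$. Where $DY_t$ is singular, set $\beta=0$ and $\sigma=0$.

The field $\beta$ is the solver's defect, pulled back to the source space. The residual $\sigma$ is the rate at which this defect expands $\mu$-mass. The residual $\rho$ is the integrand of (3), evaluated on the numerical path.

A *probe* draws $t$ uniformly from $[0,1]$ and $z\sim\mu$ independently, and evaluates (4). We write $\|\cdot\|_r$ for the $L^r$ norm under this law, and $\sigma_\pm$ for the positive and negative parts of $\sigma$.

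A solver probe costs $O(K)$ likelihood steps. The value $\rho$ needs one directional derivative of $V$. The vector $\beta$ needs the step Jacobians, one time derivative and one linear solve. For $\sigma$, differentiate $DY_t\,\beta+\partial_tY_t=f(t,Y_t)$ in $z$, multiply by $(DY_t)^{-1}$ and take the trace:
$$\operatorname{div}\beta=(\operatorname{div}f)(t,Y_t)-(\partial_t+\beta\cdot\nabla)\log|\det DY_t|.$$
This is one directional derivative of a $K$-step log-determinant.

### 4.3 The two residuals control the remainder

**Lemma 1 (two-residual inequality).** Suppose Assumption 1 holds and $\|\sigma\|_1+\|\beta\|_1<\infty$. Then for all $r\ge1$ and $u>0$,
$$\mu\big(|g_\infty-\hat g|\ge u\big)\le\Big(\frac{\|\rho\|_r}{u}+\frac{\|\sigma_-\|_r}{r}\Big)^r. \tag{5}$$

*Proof idea.* The exact trajectory can be written as $Y_t(\zeta_t)$, where the label $\zeta_t$ moves with velocity $\beta$. Averages along $\zeta_t$, weighted by $\exp\int\sigma$, are bounded by probe averages. The weight itself can become small only if the weighted integral of $\sigma_-$ is large. One application of Markov's inequality controls both effects. App. A gives the full proof. □

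The left side of (5) concerns the exact flow. The right side involves only short solves, and has no stability factor or explicit dependence on dimension.

### 4.4 The certificate and its guarantees

For $\alpha\in(0,1)$ and $r\ge1$, put
$$R_r=\|\rho\|_r,\qquad S_r=\max\big\{\|\sigma_-\|_r,\ \|\sigma_++|\beta|\,\|_1\big\}.$$
Define the margin and the certificate by
$$\lambda=\frac{R_r}{\alpha^{1/r}-S_r/r},\qquad C_\alpha(z)=|g_K(z)-\hat g(z)|+\lambda, \tag{6}$$
with $\lambda=\infty$ if the denominator is not positive.

**Theorem 2 (soundness at every budget, and tightness).**

(i) *(Soundness.)* Under Assumption 1, for every budget, probe map, $\mu$, $\alpha$ and $r$, we have $\mu(|g_\infty-\hat g|>\lambda)\le\alpha$. Consequently
$$\mu\big(E_K\le C_\alpha\le E_K+2\lambda\big)\ge1-\alpha.$$

Now let Assumption 2 hold and let $\mu=\gamma$.

(ii) *(Finiteness.)* For every budget and every $\alpha$, the probe map $Y_t(z)=e^{(L+1)t}z$ gives $\lambda<\infty$ for all sufficiently large $r$.

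(iii) *(Tightness.)* For the solver probe, there are $c,\nu\ge1$ such that
$$R_r\le c\,r^\nu h^{p+m},\qquad S_r\le c\,r^\nu h^p\qquad\text{for all }r\ge1,\ K\ge c.$$
For fixed $\alpha,r$ and every $z$, it follows that $C_\alpha=E_K+O(h^{p+m})$. If the leading coefficient $a(z)$ is nonzero, then $C_\alpha/E_K=1+O(h^m)$.

(iv) *(Reliability.)* Let $\varepsilon\in(0,1)$ and $\theta=\varepsilon/\nu$. With the solver probe, $r=K^\theta$ and $\alpha=\exp(-K^\theta)$, we have $\lambda=O(h^{p+m-\varepsilon})$. For almost every $z$, this certificate is sound at all but finitely many budgets.

*Proof idea.* Part (i) inverts (5). In part (ii), the dilation makes $\sigma_-$ bounded. For parts (iii) and (iv), the global error expansion can be differentiated in the starting time and state. The weights (2) therefore cancel the leading terms of $\rho$ as well as those of the error. App. B gives the full proof. □

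**Table 1:** The two certificates with three solves ($m=2$). Rates assume smooth fields and $a,b\ne0$.

| | $C_{\rm sc}$ | $C_\alpha$ |
|---|---|---|
| guaranteed for | draws with $h\le h^\star(z)$, unobservable | a $1-\alpha$ fraction of draws, at every budget |
| soundness needs | expansion (1) with $b\ne0$ | Assumption 1 |
| $C/E_K-1$ | $\Theta(h)$ | $O(h^2)$ at fixed $\alpha$ |
| failure probability | can be at least $h/70$ | at most $\exp(-K^\theta)$, with overshoot $O(h^{2-\varepsilon})$ |
| steps per draw | $7K$ | $7K$, or $7K/4$ with ladder $(1,\frac12,\frac14)$, after a pilot |

**What the theorem does and does not give.** Part (i) is a statement in probability over $z$. To retain the pointwise guarantee of the threshold theorem as well, use $\max(C_\alpha,C_{\rm sc})$. Our rates use Assumption 2, which is stronger than an expansion at a single draw. ReLU fields fall outside both of our assumptions.

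A poor solver probe can give $\lambda=\infty$. Unlike the event $h>h^\star$, this is determined by the probe moments. Part (ii) supplies a finite fallback, although it may be large.

**Remark 1 (weighted and simultaneous coverage).** If $T^K_{0\to1}$ is a diffeomorphism, part (i) applies to $\mu\propto e^{g_K}\gamma$. It then bounds the share of importance weight carried by uncovered draws.

For a batch of $N$ draws, using level $\alpha/N$ gives $|g_\infty-\hat g|\le\lambda$ on the whole batch with probability at least $1-\alpha$. On that event, each normalized weight of the continuous flow is within a factor $e^{2\lambda}$ of the one computed from $\hat g$.

### 4.5 From expectations to a finite pilot

The margin is a nondecreasing function of the means of
$$\xi_1=|\rho|^r,\qquad \xi_2=\sigma_-^r,\qquad \xi_3=\sigma_++|\beta|.$$
Let $\bar\xi_j$ be their averages over $n$ independent probes.

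**Proposition 3 (pilot estimation).** Let Assumption 1 hold, and fix $K,\alpha,r$, the probe map and $\delta\in(0,1)$.

(i) Let $\hat\lambda_n$ be the margin computed from the $\bar\xi_j$. Without any moment assumption, almost surely
$$\limsup_{n\to\infty}\ \mu\big(|g_\infty-\hat g|>\hat\lambda_n\big)\le\alpha.$$

(ii) Suppose bounds $\|\xi_j\|_2\le B_j$ are known, however crude. The margin computed from $\bar\xi_j+B_j\sqrt{2\log(3/\delta)/n}$ is at least $\lambda$ with probability at least $1-\delta$.

(iii) Suppose instead that $\mathbb E\xi_j^2\le\kappa(\mathbb E\xi_j)^2<\infty$ for each $j$, and $n\ge8\kappa\log(3/\delta)$. Then the same conclusion holds for the margin computed from $2\bar\xi_j$.

The proof is in App. C. The scale-free condition in (iii) is of the type used by Hickernell et al. (2013). The budget stays fixed throughout: more reliability requires more probes, but never a longer solve.

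**Using the certificate.** Run the pilot once and compute the margin. For each production draw, run the ladder and report (6). No derivatives beyond the step Jacobians are needed in production.

## 5 LOWER BOUNDS

Both results below use Euler's method in dimension one and are proved in App. D. The first shows that the threshold reflects real failures of $C_{\rm sc}$.

**Proposition 4 (the margin $|\hat B|$ fails at rate $h$).** Let $f(t,x)=1-2t$ and $\ell(x)=x+x^3/3-x^4/4$. Then $\gamma(C_{\rm sc}<E_K)\ge h/70$ for all sufficiently large $K$.

For the second result, take $\ell=\log\gamma$ and the fields
$$f_\chi(t,x)=1-2t+\chi(t),\qquad \chi\in C_c^\infty(0,1).$$
They all satisfy Assumption 2. By the Euler–Maclaurin formula, they also satisfy (1) with $b=-1/2$.

**Proposition 5 (finitely many query times do not suffice).** Fix $K$. Consider a randomized procedure that receives $z\sim\gamma$ and adaptively chooses query times. At each such time it sees the field and all its derivatives at every $x$. Suppose that on $f_0$ it almost surely stops after finitely many queries with a finite output $C$. Then $\inf_\chi\Pr(C\ge E_K)=0$.

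This covers $C_{\rm sc}$, its four-level variant, and calibration against any fixed finite reference, even with infinitely many draws. Proposition 3(i) avoids the obstruction because its cut times fill the interval as $n$ grows. Proposition 5 also shows that a guarantee for a fixed pilot size needs some prior restriction, such as those in Proposition 3(ii) and (iii).

## 6 CONCLUSION

The unobservable step-size threshold can be removed from reference-free certification of few-step log weights. Moments of residuals from randomly cut short solves give prescribed coverage at every budget. For smooth fields, they also give a tighter bound that fails less often. These results are theoretical, and we have not measured the margin or the required pilot size on trained samplers.

## A PROOF OF LEMMA 1

### A.1 The label flow

The set $\Omega=\{(t,z):\det DY_t(z)\ne0\}$ is relatively open in $[0,1]\times\mathbb R^d$ and contains $\{0\}\times\mathbb R^d$. The field $\beta$ is $C^1$ on $\Omega$. Let $\zeta_t(z)$ be the maximal solution in $\Omega$ of
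$$\dot\zeta_t=\beta(t,\zeta_t),\qquad\zeta_0=z.$$
Its interval of existence $I(z)$ is either $[0,1]$ or $[0,t_*)$ with $t_*\le1$. By standard ODE theory, $O_t=\{z:t\in I(z)\}$ is open, and $\zeta_t$ is a $C^1$ diffeomorphism of $O_t$ onto its image, with positive determinant.

By (4), $\frac d{dt}Y_t(\zeta_t)=f(t,Y_t(\zeta_t))$. Uniqueness of solutions, followed by differentiation in $z$, gives
$$Y_t(\zeta_t)=X_t,\qquad \det DY_t(\zeta_t)\,\det D\zeta_t=\det DX_t\qquad(t\in I(z)). \tag{7}$$

### A.2 Change of measure

Put $\Lambda_t(z)=\mu(\zeta_t)\det D\zeta_t/\mu(z)$. Liouville's formula gives
$$\Lambda_t=\exp\int_0^t\sigma(s,\zeta_s)\,ds. \tag{8}$$
For measurable $H\ge0$, the substitution $y=\zeta_t(z)$ gives
$$\int_{O_t}\Lambda_t\,H(t,\zeta_t)\,d\mu=\int_{\zeta_t(O_t)}H(t,y)\,d\mu(y).$$
Integrating over $t$ and using Tonelli's theorem, we obtain
$$\mathbb E_\mu\int_{I(z)}\Lambda_t\,H(t,\zeta_t)\,dt\le\|H\|_1. \tag{9}$$

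### A.3 The good event

Define
$$Q_1=\frac1u\int_{I(z)}\Lambda_t^{1/r}|\rho(t,\zeta_t)|\,dt,\qquad Q_2=\frac1r\int_{I(z)}\Lambda_t^{1/r}\sigma_-(t,\zeta_t)\,dt,$$
and let $G=|\rho|/u+\sigma_-/r$. Since $I(z)$ has length at most one, Hölder's inequality gives
$$(Q_1+Q_2)^r\le\int_{I(z)}\Lambda_t\,G(t,\zeta_t)^r\,dt.$$
By Markov's inequality, (9) and Minkowski's inequality,
$$\mu(Q_1+Q_2\ge1)\le\|G\|_r^r\le\big(\|\rho\|_r/u+\|\sigma_-\|_r/r\big)^r.$$
Applying (9) to $|\sigma|+|\beta|$ also shows that, for almost every $z$,
$$\int_{I(z)}\Lambda_t\,(|\sigma|+|\beta|)(t,\zeta_t)\,dt<\infty. \tag{10}$$
It remains to prove $|g_\infty-\hat g|<u$ at each $z$ that satisfies (10) and $Q_1+Q_2<1$. Fix such a $z$.

By (8), $\frac d{dt}\Lambda_t^{1/r}\ge-\sigma_-(t,\zeta_t)\Lambda_t^{1/r}/r$. Hence on $I(z)$,
$$\Lambda_t^{1/r}\ge1-Q_2>Q_1\ge0.$$
Inserting this lower bound into the definition of $Q_1$ and into (10) gives
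$$\int_{I(z)}|\rho(t,\zeta_t)|\,dt\le\frac{uQ_1}{1-Q_2}<u,\qquad \int_{I(z)}(|\sigma|+|\beta|)(t,\zeta_t)\,dt<\infty. \tag{11}$$

### A.4 The label survives until time one

Suppose $I(z)=[0,t_*)$. By (11), $\zeta_t$ has a finite limit $\zeta_*$ as $t\uparrow t_*$. By (8) and (11), $\Lambda_t$ is bounded above. Since $\mu(\zeta_*)>0$, the determinant $\det D\zeta_t=\Lambda_t\mu(z)/\mu(\zeta_t)$ is bounded above too.

The continuous function $t\mapsto\det DX_t(z)$ has a positive minimum on $[0,1]$. So (7) keeps $\det DY_t(\zeta_t)$ bounded away from zero. Therefore $(t_*,\zeta_*)\in\Omega$ and the solution extends to $t_*$, contradicting maximality.

Thus $I(z)=[0,1]$. By (7), $\rho(t,\zeta_t)=\mathcal R(t,X_t(z))$. Equations (3) and (11) now give $|g_\infty-\hat g|<u$. □

## B PROOF OF THEOREM 2

### B.1 Soundness

We may assume $\lambda<\infty$. Then $S_r<\infty$, so $\sigma$ and $\beta$ are integrable and Lemma 1 applies. For $u>\lambda$, we have $R_r/u+S_r/r\le\alpha^{1/r}$, so $\mu(|g_\infty-\hat g|\ge u)\le\alpha$. Let $u\downarrow\lambda$. The second assertion of (i) follows from
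$$\big|\,|g_K-\hat g|-E_K\big|\le|\hat g-g_\infty|. \tag{12}$$
If a singular step makes $g_K=-\infty$, then $C_\alpha=E_K=\infty$ and the assertion is immediate.

### B.2 Finiteness

Let $F_0=\max_t|f(t,0)|$. For the dilation probe,
$$\beta=e^{-(L+1)t}f(t,Y_t)-(L+1)z.$$
Since $|f(t,x)|\le F_0+L|x|$ and $|\operatorname{div}f|\le dL$,
$$\sigma=\operatorname{div}\beta-z\cdot\beta\ge-d(2L+1)+|z|^2-F_0|z|\ge-d(2L+1)-F_0^2/4.$$
Also, $\sigma$ and $\beta$ grow at most quadratically. Hence $\sup_rS_r<\infty$, and the denominator in (6) tends to one as $r\to\infty$.

At a fixed budget, the chain rule and the boundedness of $\operatorname{lg}'$ show that $\rho$ grows at most polynomially. So $R_r<\infty$ for every $r$, which proves (ii).

### B.3 An expansion that can be differentiated

Write $H=O_*(h^q)$ if $H$ and each of its derivatives in $(t,x)$ are bounded by $h^q$ times a polynomial in $|x|$. The polynomial may depend on the derivative, but not on $t$, $h$ or a step index. With $X_{t\to t'}$ the exact flow between two times, let
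$$U(t,x)=\ell(X_{t\to1}x)+\int_t^1\operatorname{div}f(t',X_{t\to t'}x)\,dt'.$$

**Lemma 6.** Let Assumption 2 hold and let $h=1/n\le1/(2L)$.

(a) $T^n_{0\to t}=X_t+O_*(h^p)$.

(b) There are functions $U_i$, independent of $n$, such that for every integer $q\ge p$,
$$V_n=U+\sum_{i=p}^{q-1}h^iU_i+O_*(h^q).$$

*Proof.* **Rescaling.** Treat $t$ as a parameter. Put $(t_0,\Delta)=(0,t)$ in case (a) and $(t_0,\Delta)=(t,1-t)$ in case (b). The iterates satisfy
$$x_{k+1}=x_k+h\psi(t,kh,x_k,h),\qquad \psi(t,\tau,x,h):=\Delta\,\phi(t_0+\tau\Delta,x,h\Delta).$$

Consider the domain $t\in[0,1]$, $0\le\tau\le\tau+h\le1$, $h\le1/(2L)$, $x\in\mathbb R^d$. Let $\mathcal P$ be the class of smooth functions on it whose derivatives of every order, including order zero, are polynomially bounded in $x$. Then $\psi\in\mathcal P$. By Taylor's formula with integral remainder, a member of $\mathcal P$ whose $h$-derivatives of order less than $q$ vanish at $h=0$ lies in $h^q\mathcal P$.

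**Stability.** The bound $\|\nabla_x\psi\|\le L$ gives $|x_k|\le c(1+|x|)$. Any derivative $y_k$ of $x_k$ in $(t,x)$ of positive order satisfies
$$y_{k+1}=(I+h\nabla_x\psi)y_k+hP_k.$$
Here $P_k$ is a polynomial in derivatives of $\psi$ at $x_k$ and in lower-order derivatives of $x_k$. Thus $|y_k|\le e^L(|y_0|+\max_j|P_j|)$. Induction on the order gives $x_k=O_*(1)$.

Let $\Xi_{\tau\to\tau'}$ be the exact flow of $F=\psi|_{h=0}$. Rescale $[\tau,\tau']$ to the unit interval and treat its endpoints as parameters. The same induction, applied to the variational equations, shows that all derivatives of $\Xi$ in $(t,\tau,\tau',x)$ are polynomially bounded.

For $H\in\mathcal P$ independent of $h$, the function
$$(\mathcal IH)(t,\tau,x)=\int_\tau^1H(t,\tau',\Xi_{\tau\to\tau'}x)\,d\tau'$$
therefore lies in $\mathcal P$. It vanishes at $\tau=1$ and satisfies $(\partial_\tau+F\cdot\nabla)\mathcal IH=-H$.

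**Correctors.** In case (a), let $\Phi$ be a coordinate function, let $j=0$, and set $W_p=\Phi\circ\Xi_{\tau\to1}$. In case (b), let
$$\Phi=\ell,\qquad j=\log\det(I+h\nabla_x\psi),\qquad W_p=\Phi\circ\Xi_{\tau\to1}+\mathcal I(\operatorname{div}F).$$
The determinant lies in $[2^{-d},(3/2)^d]$. So $j\in\mathcal P$, and $\operatorname{lg}$ agrees with the logarithm at every step.

Define the one-step defect
$$\mathcal DW=W(t,\tau+h,x+h\psi)-W(t,\tau,x)+j.$$
If the numerical step is replaced by $\Xi_{\tau\to\tau+h}$, including inside $j$, then $\mathcal DW_p$ vanishes identically. This follows from the flow property and Liouville's formula. The two steps agree through order $h^p$, and so do their Jacobians. Hence $\mathcal DW_p\in h^{p+1}\mathcal P$.

Suppose $\mathcal DW_i\in h^{i+1}\mathcal P$. Choose $H_i\in\mathcal P$, independent of $h$, with $\mathcal DW_i-h^{i+1}H_i\in h^{i+2}\mathcal P$. Set
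$$W_{i+1}=W_i+h^i\,\mathcal IH_i.$$
By Taylor's formula, the added term changes the defect by $-h^{i+1}H_i$, up to a member of $h^{i+2}\mathcal P$. Hence $\mathcal DW_{i+1}\in h^{i+2}\mathcal P$.

**Telescoping.** Every $W_q$ equals $\Phi$ at $\tau=1$. Therefore
$$\Phi(x_n)+\sum_{k<n}j(t,kh,x_k,h)-W_q(t,0,x)=\sum_{k<n}(\mathcal DW_q)(t,kh,x_k,h).$$
By stability, each of the $1/h$ terms on the right is $O_*(h^{q+1})$. Taking $q=p$ proves (a). Taking $U_i=(\mathcal IH_i)|_{\tau=0}$ proves (b). □

### B.4 Tightness

Let $K$ be large enough that every $s_jK\ge2L$. Lemma 6(b) and (2) give $V=U+O_*(h^{p+m})$. Since $\partial_tU+f\cdot\nabla U+\operatorname{div}f=0$, it follows that $\mathcal R=O_*(h^{p+m})$.

For the solver probe, Lemma 6(a) and the integral form of the mean value theorem give
$$f(t,Y_t)-\partial_tY_t=\big[f(t,Y_t)-f(t,X_t)\big]-\partial_t(Y_t-X_t)=O_*(h^p).$$
Moreover, $\|(DY_t)^{-1}\|\le(1-hL)^{-K}\le e^{2L}$. Differentiating the inverse gives $(DY_t)^{-1}=O_*(1)$, so $\beta=O_*(h^p)$.

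Since $|Y_t(z)|\le c(1+|z|)$ and $\sigma=\operatorname{div}\beta-z\cdot\beta$, there are $c,\nu\ge1$ with
$$|\rho|\le ch^{p+m}(1+|z|)^{2\nu},\qquad |\sigma|+|\beta|\le ch^p(1+|z|)^{2\nu}.$$
Gaussian moments satisfy $\|(1+|z|)^{2\nu}\|_r\le c'r^\nu$. Enlarging $c$ gives the stated bounds on $R_r$ and $S_r$.

For fixed $\alpha$ and $r$, these bounds imply $\lambda=O(h^{p+m})$. At $t=0$, the expansion gives
$$\hat g-g_\infty=O(h^{p+m}),\qquad E_K=|a(z)|h^p+O(h^{p+1}),$$
with $a(z)=U_p(0,z)$. Together with (12), this proves (iii).

### B.5 Reliability

With the choices in (iv), $r^\nu=h^{-\varepsilon}$ and $\alpha^{1/r}=e^{-1}$. Thus $R_r\le ch^{p+m-\varepsilon}$ and $S_r/r\le ch^{p-\varepsilon}\to0$, which gives the bound on $\lambda$. Since $\sum_K\exp(-K^\theta)<\infty$, part (i) and the Borel–Cantelli lemma give the last assertion. □

## C PROOF OF PROPOSITION 3

*Part (i).* The strong law for nonnegative variables gives $\bar\xi_j\to\mathbb E\xi_j\in[0,\infty]$ almost surely. There are three cases.

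- If $\mathbb E\xi_2$ or $\mathbb E\xi_3$ is infinite, then $\hat\lambda_n=\infty$ eventually.
- If $\mathbb E\xi_1=\infty$, then $\hat\lambda_n\ge\bar\xi_1^{1/r}\to\infty$. The failure probability tends to zero because $g_\infty-\hat g$ is finite everywhere.
- Otherwise, fix $\varepsilon>0$. Eventually $\mathbb E\xi_j\le(1+\varepsilon)\bar\xi_j$ for $j=1,2$. For any finite $u>\hat\lambda_n$, Lemma 1 then gives
$$\mu(|g_\infty-\hat g|\ge u)\le(1+\varepsilon)\big(\bar\xi_1^{1/r}/u+\bar\xi_2^{1/r}/r\big)^r\le(1+\varepsilon)\alpha.$$
Let $u\downarrow\hat\lambda_n$, then $n\to\infty$, then $\varepsilon\downarrow0$.

*Parts (ii) and (iii).* We use the lower-tail inequality of Maurer (2003). For independent copies of a variable $\xi\ge0$ with $0<\mathbb E\xi^2<\infty$, and any $u>0$,
$$\Pr(\bar\xi\le\mathbb E\xi-u)\le\exp\!\big(-nu^2/(2\mathbb E\xi^2)\big).$$
By a union bound, with probability at least $1-\delta$,
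$$\mathbb E\xi_j\le\bar\xi_j+\|\xi_j\|_2\sqrt{2\log(3/\delta)/n}\qquad(j=1,2,3).$$
This is trivially true for any $\xi_j$ that vanishes almost surely. Monotonicity of the margin gives (ii). Under the hypotheses of (iii), the last term is at most $\mathbb E\xi_j/2$, so $\mathbb E\xi_j\le2\bar\xi_j$. □

## D PROOFS OF THE LOWER BOUNDS

### D.1 Proof of Proposition 4

Euler's method gives $x_K=z+h\sum_{k<K}(1-2kh)=z+h$, while $X_1=z$. All Jacobians equal one. Hence
$$g_K-g_\infty=(1+z^2-z^3)h+\big(z-\tfrac32z^2\big)h^2+\big(\tfrac13-z\big)h^3-\tfrac14h^4.$$
The three-solve fit is quadratic interpolation in the step size $\eta$ at $h,h/2,h/4$. Its constant term is $\hat g$, and $\hat B$ is $h^2$ times its quadratic coefficient. The interpolant of $\eta^3$ is
$$\tfrac74h\eta^2-\tfrac78h^2\eta+\tfrac18h^3.$$
For $z=yh$, we therefore have, uniformly in $|y|\le1$,
$$\hat g-g_\infty=\tfrac1{24}h^3+O(h^4),\qquad \hat B=\big(y+\tfrac7{12}\big)h^3+O(h^4).$$
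Both $g_K-g_\infty$ and $g_K-\hat g$ are positive for small $h$. Thus
$$C_{\rm sc}-E_K=\big(|y+\tfrac7{12}|-\tfrac1{24}\big)h^3+O(h^4).$$
For small $h$, this is negative throughout $|y+\frac7{12}|\le\frac1{48}$. The corresponding interval of draws has Gaussian measure $(1+o(1))\,h/(24\sqrt{2\pi})$, which eventually exceeds $h/70$. □

### D.2 Proof of Proposition 5

We hide a large change in a rarely inspected region, in the manner of Bahadur & Savage (1956).

Run the procedure on $f_0$. Let $C^0$ be its output and $\mathcal T$ its finite random set of query times. By Fubini's theorem, there is $t_0\in(0,1)$, not a multiple of $h$, with $\Pr(t_0\in\mathcal T)=0$.

Fix $\varepsilon>0$. Since $\mathcal T$ is finite, a sufficiently small open interval $I\ni t_0$ contains no multiple of $h$ and satisfies $\Pr(\mathcal T\cap I\ne\emptyset)\le\varepsilon$.

Choose $\chi$ supported in $I$ with integral $A$. Run the procedure on $f_\chi$ with the same draw and the same internal randomness. Whenever $\mathcal T\cap I=\emptyset$, it receives the same answers and outputs $C^0$.

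For $f_\chi$, we have $x_K=z+h$ and $X_1=z+A$. Its coverage is therefore at most
$$\varepsilon+\Pr\Big(C^0\ge\tfrac12\big|(z+A)^2-(z+h)^2\big|\Big).$$
The second term tends to zero as $A\to\infty$, because $C^0$ is almost surely finite. Since $\varepsilon$ was arbitrary, the infimum is zero. □
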